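# A Short Proof of Soundness and Completeness for Interleaving Search in Core miniKanren

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rozplokhas, Vyatkin and Boulytchev that the interleaving semantics of core miniKanren is sound w.r.t. the denotational semantics, and complete on the initially allocated variables. The semantics are the original ones, and no hypothesis is added. We compare goals through their ground instances, so the names of fresh variables never have to be matched. Each direction then rests on a single rule induction. The proof uses no renaming lemma, no well-formedness invariant and no step-indexed semantics. The renaming lemma, the most laborious step of the original development, follows as a corollary.

## 1 Introduction

The relational language miniKanren evaluates the branches of a disjunction in turns. This strategy, *interleaving search* [5], is meant to find every solution of a query even when some branches diverge. Rozplokhas, Vyatkin and Boulytchev [11] made this expectation a theorem. They gave the core language a denotational semantics and a deterministic operational one, and proved in Coq that the two agree.

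Much of their proof is concerned with variables. The denotational semantics may use any fresh variable, while the search takes the next unallocated one. The two choices are reconciled by a renaming lemma, which the authors single out as their most cumbersome proof. A well-formedness invariant tracks the variables of states and substitutions. Finally, the solution being followed changes as variables are allocated, which obstructs a plain induction on derivations. This is handled by a step-indexed semantics and two nested inductions.

In this paper we prove the same two theorems without these devices. Two changes to the induction hypotheses make this possible.

- We compare goals by their *ground instances*. Completeness starts from a derivation for *some* goal with a given instance, and soundness delivers a derivation for *every* goal with that instance. No derivation is ever renamed.
- We follow a solution by a *finite* valuation, *all* of whose total extensions satisfy the current substitution. Such a valuation can be extended at will, and no value in it is ever revised.

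The only outside result we use is the existence of most general unifiers. Sections 2–4 recall the definitions, and the whole proof consists of Lemma 1 and Section 5. It is written for the first-order syntax in which the theorems of [11] are stated, and it has not been mechanized.

## 2 The Language

Terms are built from constructors, *syntactic* variables $x,y,\dots$ and *semantic* variables $\mathcal A=\{\alpha_1,\alpha_2,\dots\}$. We put $\mathcal A_n=\{\alpha_1,\dots,\alpha_n\}$. We write $\mathcal{T_A}$ for the terms without syntactic variables and $\mathcal D$ for the ground terms. We assume $\mathcal D\neq\varnothing$, since otherwise both theorems are inclusions between empty sets. Goals are given by the grammar

$$g ::= t_1\equiv t_2 \;\mid\; g_1\wedge g_2 \;\mid\; g_1\vee g_2 \;\mid\; \mathbf{fresh}\ x.\,g \;\mid\; R(\bar t).$$

As in [11], each relational symbol has a fixed definition $R=\lambda\bar x.\,b_R$, whose body has no semantic variables and no free syntactic variables other than $\bar x$. Apart from the bodies of definitions and binders, the goals we consider have no free syntactic variables. The set of semantic variables of $g$ is $FV(g)$.

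A *valuation* is a partial map $\rho$ from $\mathcal A$ to $\mathcal D$, and $\rho[\alpha\gets d]$ is its update at $\alpha$. The *instance* $g\rho$ (or $t\rho$) is obtained by replacing the variables in the domain of $\rho$ with their values. This affects terms only. So if $g\rho=g'\rho'$, then $g$ and $g'$ have the same outermost construct, and their corresponding components have equal instances.

Semantic variables are never bound, so for terms $\bar t$ from $\mathcal{T_A}$ we have

$$b[\bar t/\bar x]\,\rho=(b\rho)[\bar t\rho/\bar x]. \tag{1}$$

We record two special cases:

$$b_R[\bar t/\bar x]\,\rho=b_R[\bar t\rho/\bar x], \tag{2}$$

$$b[\alpha/x]\,(\rho[\alpha\gets d])=(b\rho)[d/x]\qquad\text{if }\alpha\notin FV(b). \tag{3}$$

## 3 Denotational Semantics

A *representing function* is a total valuation $f:\mathcal A\to\mathcal D$. A goal $g$ denotes a set $\llbracket g\rrbracket$ of representing functions. The relation $f\in\llbracket g\rrbracket$ is defined inductively by the rules of Fig. 1, which are the equations of [11, Fig. 2] written elementwise.

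| Rule | Premises | Conclusion |
|---|---|---|
| Unify$_D$ | $t_1f=t_2f$ | $f\in\llbracket t_1\equiv t_2\rrbracket$ |
| Conj$_D$ | $f\in\llbracket g_1\rrbracket$ and $f\in\llbracket g_2\rrbracket$ | $f\in\llbracket g_1\wedge g_2\rrbracket$ |
| Disj$_D$ | $f\in\llbracket g_i\rrbracket$ for some $i\in\{1,2\}$ | $f\in\llbracket g_1\vee g_2\rrbracket$ |
| Fresh$_D$ | $f[\alpha\gets d]\in\llbracket b[\alpha/x]\rrbracket$ for some $\alpha\notin FV(b)$, $d\in\mathcal D$ | $f\in\llbracket \mathbf{fresh}\ x.\,b\rrbracket$ |
| Invoke$_D$ | $f\in\llbracket b_R[\bar t/\bar x]\rrbracket$ | $f\in\llbracket R(\bar t)\rrbracket$ |

**Fig. 1.** Denotational semantics

## 4 Operational Semantics

A *substitution* maps semantic variables to $\mathcal{T_A}$ and acts as the identity outside its domain. The empty substitution is $\epsilon$. We compose from left to right, so that $t(\sigma\theta)=(t\sigma)\theta$. By the unification theorem [8], any two unifiable terms have a *most general unifier*: a unifier $\theta$ such that every unifier has the form $\theta\tau'$. The function $mgu$ selects one.

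An *answer* is a pair $r=(\sigma,n)$ of a substitution and a counter of allocated variables. A *label* $l$ is an answer or the silent label $\circ$. A *state* is either the terminal state $\Diamond$ or a non-terminal state

$$s ::= \langle g,r\rangle \;\mid\; s\oplus s \;\mid\; s\otimes g.$$

We also write $\langle g,\sigma,n\rangle$ for the *leaf* $\langle g,(\sigma,n)\rangle$. The transitions are shown in Fig. 2, where we use the abbreviations

$$\Diamond\oplus s=s\oplus\Diamond=s,\qquad \Diamond\otimes g=\Diamond,\qquad \langle g,\circ\rangle=\Diamond. \tag{4}$$

With them, the eight rules of [11] for compound states become two. Appendix A lists the correspondence.

$$
\begin{array}{cl}
\langle t_1\equiv t_2,\sigma,n\rangle\xrightarrow{\circ}\Diamond\quad\text{if }mgu(t_1\sigma,t_2\sigma)\text{ does not exist} & [\text{UnifyFail}]\\[3pt]
\langle t_1\equiv t_2,\sigma,n\rangle\xrightarrow{(\sigma\theta,\,n)}\Diamond\quad\text{if }\theta=mgu(t_1\sigma,t_2\sigma) & [\text{UnifySuccess}]\\[3pt]
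\langle g_1\vee g_2,r\rangle\xrightarrow{\circ}\langle g_1,r\rangle\oplus\langle g_2,r\rangle & [\text{Disj}]\\[3pt]
\langle g_1\wedge g_2,r\rangle\xrightarrow{\circ}\langle g_1,r\rangle\otimes g_2 & [\text{Conj}]\\[3pt]
\langle \mathbf{fresh}\ x.\,b,\sigma,n\rangle\xrightarrow{\circ}\langle b[\alpha_{n+1}/x],\sigma,n+1\rangle & [\text{Fresh}]\\[3pt]
\langle R(\bar t),r\rangle\xrightarrow{\circ}\langle b_R[\bar t/\bar x],r\rangle & [\text{Invoke}]\\[6pt]
\dfrac{s\xrightarrow{l}s'}{s\oplus u\xrightarrow{l}u\oplus s'} & [\text{Sum}]\\[14pt]
\dfrac{s\xrightarrow{l}s'}{s\otimes g\xrightarrow{\circ}\langle g,l\rangle\oplus(s'\otimes g)} & [\text{Prod}]
\end{array}
$$

**Fig. 2.** Interleaving search ($s$ and $u$ are non-terminal, $s'$ may be $\Diamond$)

Every non-terminal state has exactly one transition, so each state $s$ starts a unique finite or infinite run. Let $\mathit{Tr}(s)$ be the set of answers among the labels of this run. The next lemma is all we need to know about scheduling.

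**Lemma 1 (Fairness).** *For all states $s,u$ and every goal $g$:*

*(a) $\mathit{Tr}(s)\cup \mathit{Tr}(u)\subseteq \mathit{Tr}(s\oplus u)$;*

*(b) if $r\in \mathit{Tr}(s)$, then $\mathit{Tr}\langle g,r\rangle\subseteq \mathit{Tr}(s\otimes g)$.*

*Proof.* Let $r\in \mathit{Tr}(s)$ and $s\xrightarrow{l}s'$. Each part goes by induction on the number of steps $s$ takes to emit $r$. Thus either $l=r$, or the induction hypothesis applies to $s'$.

(a) We show that $r\in \mathit{Tr}(s\oplus u)$ and $r\in \mathit{Tr}(u\oplus s)$ for all $u$. Both are trivial for $u=\Diamond$. Otherwise $s\oplus u\xrightarrow{l}u\oplus s'$, and either $l=r$ or, by induction, $r\in \mathit{Tr}(u\oplus s')$. This gives the first membership for all $u$. The second follows from it, because $u\oplus s$ steps to $s\oplus u'$ for some $u'$.

(b) By Prod and (a), $\mathit{Tr}(s\otimes g)$ includes both $\mathit{Tr}\langle g,l\rangle$ and $\mathit{Tr}(s'\otimes g)$. If $l=r$, the first set is $\mathit{Tr}\langle g,r\rangle$. Otherwise the second includes it by induction. ∎

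## 5 Equivalence of Semantics

Following [11], we read a substitution as the set of its ground instances, and a state as the union of these sets over its answers:

$$\llbracket\sigma\rrbracket=\{\sigma f\mid f:\mathcal A\to\mathcal D\},\qquad \llbracket s\rrbracket_{op}=\bigcup_{(\sigma,n)\in \mathit{Tr}(s)}\llbracket\sigma\rrbracket .$$

In particular, $\llbracket\epsilon\rrbracket$ contains all representing functions. Under this reading, unification computes an intersection.

**Lemma 2 (Unification).** *The set $\llbracket\sigma\rrbracket\cap\llbracket t_1\equiv t_2\rrbracket$ equals $\llbracket\sigma\theta\rrbracket$ if $\theta=mgu(t_1\sigma,t_2\sigma)$ exists, and is empty otherwise.*

*Proof.* The set in question is $\{\sigma f\mid f\in U\}$, where $U=\{f\mid t_1\sigma f=t_2\sigma f\}$. Let $f\in U$, and let $\tau$ be its restriction to the variables of $t_1\sigma$ and $t_2\sigma$. Then $\tau$ unifies these terms, so $\theta$ exists and $\tau=\theta\tau'$ for some $\tau'$. The values of $\tau$ are ground, so $f=\tau f=\theta(\tau'f)\in\llbracket\theta\rrbracket$. Hence $U$ is empty when $\theta$ does not exist. When it does, $U=\llbracket\theta\rrbracket$, the inclusion $\supseteq$ holding because $\theta$ is a unifier. ∎

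We begin with soundness. The statement in [11] also assumes $FV(g)\subseteq\mathcal A_n$, which we do not need.

**Theorem 1 (Soundness).** *For every goal $g$ and every $n$, $\ \llbracket\langle g,\epsilon,n\rangle\rrbracket_{op}\subseteq\llbracket g\rrbracket$.*

We prove a stronger conclusion, which depends only on the ground instance of the goal. Define

$$f\models g\quad\text{iff}\quad f'\in\llbracket g'\rrbracket\ \text{ for all } g',f' \text{ with } g'f'=gf .$$

Extend this relation to labels and states. It never holds for $\circ$ or $\Diamond$, and

$$
\begin{array}{lcl}
f\models(\sigma,n) &\text{iff}& f\in\llbracket\sigma\rrbracket,\\
f\models\langle g,r\rangle &\text{iff}& f\models g\text{ and }f\models r,\\
f\models s\oplus u &\text{iff}& f\models s\text{ or }f\models u,\\
f\models s\otimes g &\text{iff}& f\models s\text{ and }f\models g.
\end{array}
$$

These equivalences remain true for the abbreviations (4).

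**Lemma 3 (Generalized soundness).** *Let $s\xrightarrow{l}s'$. If $f\models l$ or $f\models s'$, then $f\models s$.*

*Proof.* We use induction on the derivation of the transition. For the two compound rules we keep the notation of Fig. 2.

- *Sum.* Either $f\models u$, or $f$ satisfies $l$ or $s'$, in which case $f\models s$ by induction. In both cases $f\models s\oplus u$.
- *Prod.* Here $f\models\langle g,l\rangle\oplus(s'\otimes g)$. So $f\models g$, and $f$ satisfies $l$ or $s'$. By induction $f\models s$, and hence $f\models s\otimes g$.

Now let $s=\langle g,\sigma,n\rangle$. The hypothesis excludes UnifyFail. It gives $f\in\llbracket\sigma\rrbracket$, by Lemma 2 for UnifySuccess and directly for the other four rules. It remains to take $g',f'$ with $g'f'=gf$ and derive $f'\in\llbracket g'\rrbracket$. The goal $g'$ has the same outermost construct as $g$, and we mark its components with primes. In each case we establish the premises of the corresponding rule of Fig. 1.

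- *UnifySuccess.* Lemma 2 gives $t_1f=t_2f$, that is, $t_1'f'=t_2'f'$.
- *Disj, Conj.* We have $f\models g_i$ for one $i$, or for both, respectively. For each such $i$, the equality $g_i'f'=g_if$ gives $f'\in\llbracket g_i'\rrbracket$.
- *Invoke.* We have $f\models b_R[\bar t/\bar x]$. By (2), $b_R[\bar t'/\bar x]f'=b_R[\bar t/\bar x]f$. Hence $f'\in\llbracket b_R[\bar t'/\bar x]\rrbracket$.
- *Fresh.* We have $f\models b[\alpha_{n+1}/x]$. Put $d=f(\alpha_{n+1})$ and take $\beta\notin FV(b')$. By (3) and (1),
$$b'[\beta/x]\,(f'[\beta\gets d])=(b'f')[d/x]=(bf)[d/x]=b[\alpha_{n+1}/x]\,f .$$
Hence $f'[\beta\gets d]\in\llbracket b'[\beta/x]\rrbracket$. ∎

*Proof of Theorem 1.* Let $f\in\llbracket\langle g,\epsilon,n\rangle\rrbracket_{op}$. Then $f$ satisfies the label of some transition in the run from $\langle g,\epsilon,n\rangle$. Applying Lemma 3 backwards from that transition to the start, we obtain $f\models\langle g,\epsilon,n\rangle$. Thus $f\models g$, and in particular $f\in\llbracket g\rrbracket$. ∎

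An answer may also constrain variables allocated during the search. Completeness is therefore stated, as in [11], for the variables allocated at the start.

**Theorem 2 (Completeness).** *If $FV(g)\subseteq\mathcal A_n$, then*

$$\{f|_{\mathcal A_n}\mid f\in\llbracket g\rrbracket\}\subseteq\{f|_{\mathcal A_n}\mid f\in\llbracket\langle g,\epsilon,n\rangle\rrbracket_{op}\}.$$

To see which generalization is needed, consider the goal $(\mathbf{fresh}\ x.\,x\equiv A)\wedge(\mathbf{fresh}\ y.\,y\equiv B)$ with $n=0$. A derivation may use the same semantic variable for $x$ and for $y$, whereas the search uses $\alpha_1$ and $\alpha_2$. We take from the derivation only the *values* $A$ and $B$, and record them in order of allocation: first $\alpha_1\mapsto A$, then $\alpha_2\mapsto B$. The next definition relates such a record to an answer.

**Definition 1.** A valuation $\rho$ *fits* $(\sigma,n)$ if its domain is $\mathcal A_n$ and every representing function extending $\rho$ belongs to $\llbracket\sigma\rrbracket$.

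**Lemma 4 (Generalized completeness).** *Let $f\in\llbracket h\rrbracket$ for a goal $h$. If $g\rho=hf$ and $\rho$ fits $r$, then some extension of $\rho$ fits some answer in $\mathit{Tr}\langle g,r\rangle$.*

*Proof.* We use induction on the derivation of $f\in\llbracket h\rrbracket$, with $g$, $\rho$ and $r=(\sigma,n)$ arbitrary. The goals $g$ and $h$ have the same outermost construct. Since $g\rho=hf$ contains no semantic variables, $FV(g)\subseteq\mathcal A_n$. In all cases but the first we find the answer in the run of the successor of $\langle g,r\rangle$, which suffices.

- *Unify$_D$.* Here $g=(t_1\equiv t_2)$ and $t_1\rho=t_2\rho$. So every total extension of $\rho$ lies in $\llbracket\sigma\rrbracket\cap\llbracket t_1\equiv t_2\rrbracket$, and in particular this set is nonempty. By Lemma 2 the leaf emits $(\sigma\theta,n)$, and $\rho$ fits this answer.

- *Disj$_D$.* The premise is $f\in\llbracket h_i\rrbracket$, and $g_i\rho=h_if$. Induction gives a suitable answer in $\mathit{Tr}\langle g_i,r\rangle$. By Lemma 1(a) it belongs to $\mathit{Tr}(\langle g_1,r\rangle\oplus\langle g_2,r\rangle)$.

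- *Conj$_D$.* Induction for the first premise gives $\rho_1\supseteq\rho$ fitting some $r_1\in \mathit{Tr}\langle g_1,r\rangle$. Since $FV(g_2)\subseteq\mathcal A_n$, we have $g_2\rho_1=g_2\rho=h_2f$. Induction for the second premise then gives $\rho_2\supseteq\rho_1$ fitting some $r_2\in \mathit{Tr}\langle g_2,r_1\rangle$. By Lemma 1(b), $r_2\in \mathit{Tr}(\langle g_1,r\rangle\otimes g_2)$.

- *Invoke$_D$.* Here $g=R(\bar t)$ and $h=R(\bar v)$ with $\bar t\rho=\bar vf$. By (2), $b_R[\bar t/\bar x]\rho=b_R[\bar v/\bar x]f$. Apply induction to $b_R[\bar t/\bar x]$, $\rho$ and $r$.

- *Fresh$_D$.* Here $g=\mathbf{fresh}\ x.\,b$ and $h=\mathbf{fresh}\ x.\,c$ with $b\rho=cf$. The premise is $f[\alpha\gets d]\in\llbracket c[\alpha/x]\rrbracket$ with $\alpha\notin FV(c)$. The valuation $\rho'=\rho[\alpha_{n+1}\gets d]$ extends $\rho$, and so it fits $(\sigma,n+1)$. As $\alpha_{n+1}\notin FV(b)$, two uses of (3) give
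$$b[\alpha_{n+1}/x]\,\rho'=(b\rho)[d/x]=(cf)[d/x]=c[\alpha/x]\,(f[\alpha\gets d]).$$
Apply induction to $b[\alpha_{n+1}/x]$, $\rho'$ and $(\sigma,n+1)$. ∎

*Proof of Theorem 2.* Let $f\in\llbracket g\rrbracket$ and $\rho=f|_{\mathcal A_n}$. Then $g\rho=gf$, and $\rho$ fits $(\epsilon,n)$. By Lemma 4 with $h=g$, some $\rho'\supseteq\rho$ fits an answer in $\mathit{Tr}\langle g,\epsilon,n\rangle$. Any total extension of $\rho'$ belongs to $\llbracket\langle g,\epsilon,n\rangle\rrbracket_{op}$ and agrees with $f$ on $\mathcal A_n$. ∎

## 6 Applications

This section draws two consequences from the proof. Neither was used above.

### 6.1 Renaming and Closedness

Lemma 4 needs a derivation for one goal with a given instance, and Lemma 3 returns derivations for all of them. Composing the two gives the following.

**Corollary 1.** *If $f\in\llbracket h\rrbracket$ and $gf'=hf$, then $f'\in\llbracket g\rrbracket$.*

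*Proof.* Choose $n$ with $FV(g)\subseteq\mathcal A_n$. Lemma 4, applied to $\rho=f'|_{\mathcal A_n}$ and $(\epsilon,n)$, yields some $f''\in\llbracket\langle g,\epsilon,n\rangle\rrbracket_{op}$ extending $\rho$. The proof of Theorem 1 shows that $f''\models g$. Since $gf'=gf''$, we get $f'\in\llbracket g\rrbracket$. ∎

For $h=g$ this is the closedness condition [11, Lemma 2]: membership in $\llbracket g\rrbracket$ depends only on the values on $FV(g)$.

The renaming lemma [11, Lemma 1] is another special case. Let $\alpha,\beta\notin FV(b)$, let $f'(\beta)=f(\alpha)$, and let $f'$ agree with $f$ outside $\{\alpha,\beta\}$. Then $b[\beta/x]f'=b[\alpha/x]f$ by (1). So $f\in\llbracket b[\alpha/x]\rrbracket$ implies $f'\in\llbracket b[\beta/x]\rrbracket$.

### 6.2 SLD Semantics

Depth-first search without cut is obtained by replacing the target $u\oplus s'$ of Sum with $s'\oplus u$ [11, Sect. 7.2]. The relation $\models$ does not distinguish these two states, so Lemma 3 and Theorem 1 hold with the same proofs. Lemma 1 fails, since a diverging left summand hides the right one.

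## 7 Related Work

Both semantics and both theorems are due to Rozplokhas, Vyatkin and Boulytchev [11], and their proof is the closest to ours. We keep two of its ideas: the trace inclusions for $\oplus$ and $\otimes$, and the propagation of a meaning for states backwards along transitions. The table compares the two developments, using the numbering of the arXiv version of [11].

| In [11] | Here |
|---|---|
| Renaming and closedness (Lemmas 1, 2) | Not used; they follow from Corollary 1 |
| Well-formed states and their preservation (Definition 1, Lemma 3) | Not used |
| Traces of sums and products (Lemmas 4, 5) | Lemma 1, inclusions only |
| Soundness for states (Lemmas 7–9) | Lemma 3 and its iteration, with no condition on variables |
| Step-indexed semantics (Lemma 10) | Not used |
| Completeness by nested induction (Lemma 11) | Lemma 4, one induction |

The nested induction is needed in [11] because the second conjunct must be treated with a modified representing function. In Lemma 4 the pair $(h,f)$ belongs to the derivation and the pair $(g,\rho)$ to the search. Solving the first conjunct changes only $\rho$, so the second premise can be used as it stands. Similarly, Definition 1 makes it unnecessary to know which variables occur in $\sigma$ or in a most general unifier.

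We know of no other proof of the equivalence for this semantics, apart from the extension of [11] to disequality constraints [9]. Hemann et al. [3] prove that interleaving preserves the answers of streams, without a comparison to a denotational semantics. Pfingsten and Hemann [7] give a finer small-step semantics and validate it by testing. The complexity analysis of Rozplokhas and Boulytchev [10] takes the equivalence from [11]. That paper already uses the convention $\Diamond\otimes g=\Diamond$, and it employs growing valuations for a different purpose, symbolic execution.

Several of our ingredients are classical. Lifting a ground derivation to a computation with most general unifiers is the usual route to completeness of SLD resolution [1], and Stärk [12] gave a direct proof based on proof trees. Treating a substitution as a set of solutions, as in Lemma 2, is standard in constraint logic programming [4]. The passage from "some" to "every" choice of names is familiar from work on variable binding [2, 6]. Our contribution is the choice of the two induction hypotheses, in Lemmas 3 and 4, which removes the auxiliary theory from the proof for interleaving search.

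## 8 Conclusion and Future Work

We proved soundness and completeness of interleaving search for core miniKanren from a fairness lemma, an identity about unification and two rule inductions. Soundness turned out to need no hypothesis on the counter, and the renaming and closedness lemmas became corollaries.

A natural next step is to mechanize the argument. The Coq development of [11] uses higher-order abstract syntax, while our proof instantiates and compares goals under binders, so a first-order encoding seems the better starting point.

## A Details of the Transition Rules

The six leaf rules of Fig. 2 are those of [11, Fig. 3]. The premise of Sum and Prod can take four forms. Expanding the abbreviations (4) in each gives exactly the remaining eight rules of [11]. In the table, $s'$ is non-terminal and $r$ is an answer.

| Premise | Sum | Prod | Names in [11] |
|---|---|---|---|
| $s\xrightarrow{\circ}\Diamond$ | $s\oplus u\xrightarrow{\circ}u$ | $s\otimes g\xrightarrow{\circ}\Diamond$ | SumStop, ProdStop |
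| $s\xrightarrow{r}\Diamond$ | $s\oplus u\xrightarrow{r}u$ | $s\otimes g\xrightarrow{\circ}\langle g,r\rangle$ | SumStopAns, ProdStopAns |
| $s\xrightarrow{\circ}s'$ | $s\oplus u\xrightarrow{\circ}u\oplus s'$ | $s\otimes g\xrightarrow{\circ}s'\otimes g$ | SumStep, ProdStep |
| $s\xrightarrow{r}s'$ | $s\oplus u\xrightarrow{r}u\oplus s'$ | $s\otimes g\xrightarrow{\circ}\langle g,r\rangle\oplus(s'\otimes g)$ | SumStepAns, ProdStepAns |
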